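# Source Detection via Shortcut Search: Near-Linear Query Cost for Random SI Spreading on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## 1 Main Body

### 1.1 Problem Formulation

Let $G=(V,E)$ be a connected graph, finite or infinite, with all degrees at most $d+1$, where $d\ge2$. We write $\mathrm{dist}$ for graph distance and $B(x,r)$ for the ball of radius $r$ around $x$.

A susceptible-infected (SI) epidemic starts from a source $s$ at time $t_s=0$. Every other infected node $v$ has an integer infection time $t_v$ and a neighbor infected before it. We call $x$ *earlier* than $y$ if $t_x<t_y$. We study two kinds of spreading.

- **Arbitrary spreading.** The times are any values consistent with this rule.
- **Random spreading.** The edges have independent integer delays $w_e\ge1$ with $P(w_e>k)\le(1-\pi)^k$ for all integers $k\ge0$, where $\pi\in(0,1]$. The time $t_v$ is the least total delay of a path from $s$ to $v$. One minimizing path, chosen by a fixed rule, is the *transmission path* to $v$. Geometric delays give the usual SI model with transmission probability $\pi$ per edge and time step.

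The search begins at a fixed infected node $h$ whose time $t_h$ is known. Put $l=\mathrm{dist}(s,h)\ge1$, and note that $t_h\ge l$. Every node other than $h$ is permanently marked *hidden* with probability $p\in(0,1)$, and *visible* otherwise. The marks are independent of one another and of the epidemic, and $h$ is visible.

A contact query at $v$ lists the neighbors of $v$. A test query at $v$ returns $t_v$ if $v$ is visible, and nothing otherwise. We count these queries by $n_{cont}$ and $n_{test}$, and write $p_l$ for the probability of returning $s$.

This problem was studied by Shamsaie, Salehkaleybar and Thiran [1], following Ódor, Vuckovic, Sanchez Ndoye and Thiran [2]. On a tree, the LS algorithm of [2] has $p_l=(1-p)^l$. The main theorem of [1], its Theorem 2, states that on a $d$-ary transmission tree Random Walk Search (RWS) achieves

$$p_l\ge(1-p)\Big(1-p\big(1-\tfrac1d\big)\Big)^{l-1}.\tag{1}$$

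Both guarantees vanish exponentially in $l$. Exhaustive search achieves $1-p$, but its cost can be exponential in $l$. We remove the decay at a small cost. For fixed $d$, $p$ and $\pi$, we prove the following.

- **Random spreading (Theorem 3, the main result).** For every $p<1$, one can achieve $p_l\ge1-p-o(1)$ with $l^{1+o(1)}$ expected queries on every graph as above, and with $O(l)$ expected queries on trees. Order $l$ tests are necessary on $d$-ary trees (Theorem 4).
- **Arbitrary spreading on trees (Theorem 1).** One can achieve $p_l\ge(1-p)(1-\delta)$ with $O(\Phi(l/\delta))$ queries, where

$$\Phi(x)=\begin{cases}x&\text{if }dp^2<1,\\ x\ln(2x)&\text{if }dp^2=1,\\ x^{\gamma}&\text{if }dp^2>1,\end{cases}\qquad\gamma=\frac{\ln(dp)}{\ln(1/p)}.$$

  For fixed $\delta$, each of the three orders is optimal in the worst case (Theorems 2 and 4).

On trees, therefore, the cost has a phase transition at $p=1/\sqrt d$ under arbitrary spreading, and random spreading removes it.

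### 1.2 Proposed Method

Like LS and RWS, our two algorithms keep a candidate and replace it when a test reveals an earlier node. They differ from those methods in where they look for such a node.

**Two-Explorer Search (TES)** is for trees. Root the tree at $h$. For a visible node $u$, the *explorer* $X(u)$ tests the proper descendants of $u$ in breadth-first order, passing through hidden nodes only. Thus it tests exactly the nodes whose nearest visible proper ancestor is $u$. It keeps its position between calls. The idea of searching beyond hidden nodes comes from the LS+ algorithm of [2].

**Algorithm 1** TES

```
a ← none; b ← h                  (X(none) is empty)
while t_b > 0 and X(a) or X(b) has nodes left do
    for x in (a, b) such that X(x) has nodes left do
        test the next node y of X(x)
        if y is visible and t_y < t_b then
            (a, b) ← (x, y); leave the for loop
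        end if
    end for
end while
return b
```

TES *with budget* $q$ stops after $q$ tests at the latest and returns $b$. Contact queries are made only at $h$ and at tested nodes, so $n_{cont}\le n_{test}+1$.

**Shortcut Search (SCS)** is for general graphs. Fix a *level* $n\ge1$, and call $x$ *thin* if $|B(x,n)|\le n^3$. The graph $G_n$ is obtained from $G$ by joining every two thin nodes at distance at most $n$. Let $\mathrm{dist}_n$ be its distance, and set

$$W_n(u)=\{x:\mathrm{dist}_n(u,x)\le30n^2\}.$$

A walk in $G_n$ crosses a thin stretch of a transmission path quickly. A stretch that is not thin usually has many early nodes around it, and one of them is likely to be visible.

**Algorithm 2** SCS with integer parameter $n_0\ge1$

```
n* ← max{ n_0, ⌈(ln t_h)^(2/5)⌉ }
u ← h; n ← 1
while t_u > 0 and n ≤ n* do
    test the nodes of W_n(u) until a visible y with t_y < t_u appears
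    if such a y appears then
        u ← y; n ← 1
    else
        n ← n + 1
    end if
end while
return u
```

The order of the tests in $W_n(u)$ may depend only on $G$, $u$ and $n$. The algorithm does not need to know $l$, $d$, $p$ or $\pi$.

### 1.3 Theoretical Results

When $G$ is a tree, we root it at $h$. *The path* then means the transmission path $(v_0,\dots,v_l)$ from $v_0=s$ to $v_l=h$. The *branch point* of a node is its deepest ancestor on the path, possibly the node itself. Our lower bounds apply to randomized algorithms that are given the whole graph.

#### 1.3.1 TES with arbitrary spreading

**Theorem 1.** Let $G$ be a tree with degrees at most $d+1$, and let the spreading be arbitrary. There is $C=C(d,p)$ such that, for every $\delta\in(0,1)$, TES with budget $q\ge C\,\Phi(l/\delta)$ satisfies

$$p_l\ge(1-p)(1-\delta).$$

Without a budget, TES returns $s$ whenever $s$ is visible. If $dp^2<1$, then

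$$\mathbb E[n_{test}\mid s\text{ visible}]\le2l\Big(1+\frac d{1-dp^2}\Big).$$

*Proof.* Condition on $s$ being visible, and remove the budget. On a tree, times increase away from $s$. This has two consequences:

(i) a path node is earlier than every node outside its subtree;

(ii) no descendant of an off-path node is earlier than that node.

Let $z$ be the deepest path node whose time is known so far. While $z\ne s$, let $z^+$ be the next visible path node. We claim that at the start of each round of the while loop, either $b=z$, or else $a=z$ and $b$ is off the path.

The claim holds initially. In the first case, $X(a)$ never passes below $b$, so by (i) it causes no update. In the second case, $X(b)$ causes no update by (ii). Every update therefore has the form $(a,b)\leftarrow(z,y)$. If $y$ is off the path, we arrive in the second case. The only visible path node that $X(z)$ tests is $z^+$. This test causes an update by (i), since $b$ lies outside the subtree of $z^+$, and we arrive in the first case with $z^+$ in place of $z$. This proves the claim.

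Each round thus contains one test by $X(z)$ and at most one other test. Hence TES reaches $s$, and $n_{test}\le2R$, where $R$ counts the tests made by the explorer of the current $z$.

Path nodes contribute at most $l$ to $R$. Consider an off-path node $x$ at distance $k$ from its branch point $v_i$. There are at most $d^k$ such nodes for each $i$. If $x$ contributes to $R$, the $k-1$ nodes strictly between $v_i$ and $x$ are hidden. Moreover, $x$ precedes $z^+$ in breadth-first order, so $k\le i$ and the $k-1$ path nodes $v_{i-1},\dots,v_{i-k+1}$ are hidden. These conditions have probability $p^{2(k-1)}$. Therefore

$$\mathbb ER\le l+ld\sum_{j\ge0}(dp^2)^j,$$

which gives the bound for $dp^2<1$.

For general $p$, let $K=\lceil\log_{1/p}(2l/\delta)\rceil$. Let $\mathcal A$ be the event that no $K$ consecutive path nodes are hidden. It fails with probability at most $lp^K\le\delta/2$. On $\mathcal A$ only $k\le K$ can contribute, so

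$$\mathbb E[R\mathbf 1_{\mathcal A}]\le l+ld\sum_{j=0}^{K-1}(dp^2)^j.$$

By Markov's inequality, with probability at least $1-\delta$,

$$n_{test}\le\frac{4l}\delta\Big(1+d\sum_{j=0}^{K-1}(dp^2)^j\Big).$$

The sum is bounded if $dp^2<1$, equals $K$ if $dp^2=1$, and is $O((l/\delta)^{\gamma-1})$ if $dp^2>1$. So the right side is at most $C\Phi(l/\delta)$. Finally, $s$ is visible with probability $1-p$. ∎

Theorem 1 covers the setting of (1). If $l$ is unknown, the budget can be set using $t_h\ge l$. When the whole path is visible, the proof gives $n_{test}\le2(d+1)l$. The bound of [1, Theorem 3] for that case is $(d+1)l\log t_h$.

We next show that the budget cannot be reduced, and that the success probability $1-p$ is nearly optimal for large $d$.

**Theorem 2.** Let $G$ be the complete $d$-ary tree of height $l$ with root $h$, and let $s$ be a uniformly random leaf. Set $t_{v_i}=i$ on the path and $t_x=l+\mathrm{dist}(h,x)$ off the path.

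(a) Every algorithm has $p_l\le(1-p)\frac d{d-1}+d^{-l}$.

(b) Fix $d$ and $p$ with $dp^2\ge1$. Every algorithm that makes at most $q=o(\Phi(l))$ tests has $p_l\to0$ as $l\to\infty$.

*Proof.* These are valid SI times, since each off-path node is infected after its parent. A test of a visible node reveals only whether it is on the path.

(a) Fix the marks and the coins of the algorithm. All answers are determined by the deepest visible path node. So the number of leaves on which the algorithm succeeds is at most the number of visible nodes. The latter has mean at most $1+(1-p)d^{l+1}/(d-1)$. Divide by $d^l$.

(b) After increasing $q$ by one, we may assume that exactly $q$ tests are made and that the last is at the output. Let $z_0=h,z_1,\dots$ be the visible path nodes in order of depth. Let $T_j$ be the index of the first test in the subtree of $z_j$, with $T_j=\infty$ if there is no such test or no such node.

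Call $j$ *active* if $T_j<\infty$ and $z_j$ has depth at most $l/2$. For active $j$, put $r_j=T_{j+1}-T_j$ and $\xi_j=e^{-r_j/q}$. Otherwise put $\xi_j=0$.

When $z_j$ exists, let $\mathcal F_j$ consist of the coins, the node $z_j$, and the marks of all nodes except the proper descendants of $z_j$. These data determine every answer outside the subtree of $z_j$. Hence they determine $\xi_0,\dots,\xi_{j-1}$ and whether $j$ is active. Given $\mathcal F_j$, the source is a uniform leaf in the subtree of $z_j$, and the remaining marks keep their original law, independently of the source.

Fix an active $j$ and an integer $1\le m\le q$. Let $k=\lceil\ln(2m)/\ln(dp)\rceil$. Then $k=O(\ln l)$, so $k\le l/2$ for large $l$. Let $A$ be the set of nodes $y$ lying $k$ levels below $z_j$ such that all $k$ nodes on the way down, including $y$, are hidden. Then $\mathbb E[\,|A|\mid\mathcal F_j]=(dp)^k\ge2m$.

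Now fix all marks. Simulate tests $T_j,\dots,\min(q,T_j+m-1)$, answering as if every proper descendant of $z_j$ were off the path. These tests enter the subtrees of at most $m$ nodes of $A$. If $s$ lies in the subtree of any other node of $A$, the simulated answers are the true ones, and $r_j\ge m$. Since $\gamma\ge1$,

$$P(r_j\ge m\mid\mathcal F_j)\ge\frac{(dp)^k-m}{d^k}\ge\frac{p^k}2\ge\frac p4\,m^{-1/\gamma}.$$

Using $1-e^{-x}\ge\frac12\min(x,1)$, we obtain

$$\mathbb E[\xi_j\mid\mathcal F_j]\le1-\kappa,\qquad\kappa=\frac p{8q}\sum_{m=1}^qm^{-1/\gamma}.$$

Let $M=\lfloor(1-p)l/4\rfloor$. Iterating gives $\mathbb E[\xi_0\cdots\xi_{M-1}]\le(1-\kappa)^M$. With probability $1-o(1)$, the node $z_M$ exists and has depth at most $l/2$. If the algorithm also succeeds, then $T_M\le q$, so $\xi_0\cdots\xi_{M-1}\ge1/e$. Thus

$$p_l\le e(1-\kappa)^M+o(1).$$

If $dp^2>1$, then $\kappa\ge\frac p8q^{-1/\gamma}$. If $dp^2=1$, then $\gamma=1$ and $\kappa\ge\frac p{8q}\ln(q+1)$. In both cases $q=o(\Phi(l))$ implies $\kappa M\to\infty$. ∎

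A threshold of order $1/\sqrt d$ was found earlier by Boczkowski, Feige, Korman and Rodeh [3] in a different model, where the nodes of a tree hold permanently faulty pointers to a target. Power-law search costs caused by rare bursts of noise are also familiar from sequential decoding [4].

#### 1.3.2 SCS with random spreading

The instance in Theorem 2 relies on long delays on the edges leaving the path. We now show that independent delays rarely produce such obstacles, whatever the graph. A *block* of $G$ is a bridge or a maximal 2-connected subgraph.

**Theorem 3.** Let $G$ be connected with degrees at most $d+1$, let $p\in(0,1)$, and let the spreading be random with parameter $\pi$. Run SCS from a fixed node at distance $l$ from $s$, and put $\nu=\max\{n_0,\lceil(\ln l)^{2/5}\rceil\}$. There are $c,C>0$ depending only on $d,p,\pi$ for which the following hold.

(a) With probability at least $1-Ce^{-c\nu^3}$, the output $\hat s$ has the smallest infection time among all visible nodes. Consequently,

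$$p_l\ge1-p-Ce^{-c\nu^3},$$

and $P(\mathrm{dist}(\hat s,s)\ge r)\le p^r+Ce^{-c\nu^3}$ for every integer $r\ge1$.

(b) For some $C'=C'(d,p,\pi,n_0)$,

$$\mathbb E[n_{test}+n_{cont}]\le C'\,l\exp\big(C(\ln l)^{2/3}\ln\ln(3l)\big).$$

(c) If every block of $G$ has at most $\beta$ nodes, then for some $C''=C''(d,p,\pi,n_0,\beta)$,

$$\mathbb E[n_{test}+n_{cont}]\le C''\,l.$$

In particular, (c) holds for every tree, with $\beta=2$.

We prepare the proof with some counting and two lemmas. Put $D_n=n^3+d+1$ and $N_n=D_n^{30n^2}$. A node and its neighbors in $G_n$ number at most $D_n$, so $|W_n(u)|\le N_n$.

A breadth-first search from $x$, abandoned once it has seen more than $n^3$ nodes, decides whether $x$ is thin with at most $n^3$ contact queries. So the $G_n$-neighbors of $x$ can be listed with at most $n^6$ contact queries. One iteration of SCS at level $n$ therefore uses at most

$$K_n=(n^6+1)N_n=\exp\big(O(n^2\ln(2n))\big)\tag{2}$$

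queries in total. We will weigh this cost against probabilities of order $e^{-cn^3}$.

An *$n$-pattern at $u$* is a set of $n$ node-disjoint paths of $G$, each with at most $n$ edges, whose first nodes all lie on a single walk in $G_n$ that starts at $u$ and has at most $25n^2$ steps. All nodes of such a pattern lie in $W_n(u)$. By choosing the walk, then the first nodes, then the paths, we see that the number of $n$-patterns at $u$ is at most

$$D_n^{25n^2}(25n^2+1)^n(d+2)^{n^2}\le N_n.\tag{3}$$

Here we used $25n^2+1\le D_n^3$ and $d+2\le D_n$. A pattern is *slow* if each of its paths has total delay at least $n^2$.

**Lemma 1.** Fix the delays, and suppose that some node earlier than $u$ lies outside $W_n(u)$. Then $W_n(u)$ contains at least $n^3$ nodes earlier than $u$, or some $n$-pattern at $u$ is slow.

*Proof.* We first find a node $y$ with

$$t_y\le t_u,\qquad\mathrm{dist}_n(y,s)>9n^2,\qquad\mathrm{dist}_n(u,y)\le19n^2.$$

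If $\mathrm{dist}_n(u,s)>9n^2$, take $y=u$. Otherwise, let $x\notin W_n(u)$ be earlier than $u$. Then $\mathrm{dist}_n(s,x)>21n^2$. So the transmission path to $x$ contains a node $y$ with $\mathrm{dist}_n(s,y)=9n^2+1$, and this node has the three properties.

Write the transmission path to $y$ backwards, as $y=a_0,a_1,\dots,a_L=s$. Then $L>9n^2$ and $t_{a_j}\le t_u-j$. We build a walk in $G_n$ from $y$. It follows this path to $a_{n^2}$, and then repeatedly makes one of two moves from its current position $a_j$.

- **Jump.** If $a_j$ and $a_{j+n}$ are both thin, go to $a_{j+n}$ in one step.
- **Detour.** Otherwise, choose a *center* $g\in\{a_j,a_{j+n}\}$ that is not thin. Let $i$ be the largest index with $a_i\in B(g,2n)$. Go from $a_j$ to $g$ and then to $a_{i+1}$, in at most $3n+1$ steps.

Stop as soon as there have been $n^2$ jumps or $n$ detours. The walk never has more than $n^2+n^2+n(3n+1)\le6n^2$ steps. At each position $a_j$, the ball $B(a_j,3n)$ is therefore within $G_n$-distance $9n^2$ of $y$. Hence it lies in $W_n(u)$ and does not contain $s$. It follows that $j+n<L$, and that $j+n\le i<L$ in a detour. So every move is defined and increases the index by at least $n$.

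Suppose there are $n^2$ jumps. A jump from $a_j$ supplies the $n$ nodes $a_{j+1},\dots,a_{j+n}$, which lie in $W_n(u)$ and are earlier than $u$. Different jumps supply different nodes, so we obtain $n^3$ of them.

Suppose instead that there are $n$ detours. By the choice of $i$, each center is at distance more than $2n$ from all previous centers. The $n$ balls $B(g,n)$ are thus disjoint. Each lies in $W_n(u)$ and has more than $n^3$ nodes. If one of them consists of nodes earlier than $u$, we are done.

Otherwise, each ball $B(g,n)$ contains a node $x$ with $t_x\ge t_u\ge t_g+n^2$. A path from $g$ to $x$ with the fewest edges stays in this ball, and its total delay is at least $t_x-t_g\ge n^2$. The centers lie on one walk in $G_n$ from $u$, through $y$, of at most $19n^2+6n^2$ steps. These $n$ paths form a slow pattern. ∎

Now consider the *unlimited run* of SCS, in which $n^*=\infty$. Its candidates $u_0=h,u_1,\dots,u_J$ have strictly decreasing times, so $J\le t_h$. The sets $W_n(u)$ exhaust $V$, so $u_J$ has the smallest time among all visible nodes. The actual run is an initial part of the unlimited run.

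For $i<J$, let $\ell_i$ be the level at which $u_{i+1}$ is found. For $n\ge0$, define

$$Y_n=|\{i<J:\ell_i>n\}|.$$

Let $\Gamma$ be the set of all nodes on the transmission paths to $u_0,\dots,u_J$. We have $Y_n\le t_h$ and $l\le|\Gamma|\le(t_h+1)^2$. Since $t_h$ is at most a sum of $l$ delays,

$$\mathbb EY_n\le\mathbb Et_h\le l/\pi,\qquad l\le\mathbb E|\Gamma|=O(l^2).\tag{4}$$

The candidates depend on the delays, so the search could be drawn towards slow patterns. We control this by lowering the delays of a pattern and comparing the two runs. Edge modification is a standard method in first-passage percolation, going back to van den Berg and Kesten [5]; see [6] for its use in counting large delays on a geodesic. Here we apply it to the trajectory of an adaptive search.

**Lemma 2.** There are $c_1,C_1>0$ depending only on $d,p,\pi$ such that, for all $n\ge1$,

$$\mathbb EY_n\le C_1e^{-c_1n^3}\,\mathbb E|\Gamma|.$$

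*Proof.* If $\ell_i>n$, then $u_{i+1}\notin W_n(u_i)$, so Lemma 1 applies to $u_i$. We count its two outcomes separately.

*Many earlier nodes.* Fix the delays and an integer $1\le\tau\le t_h$. List the nodes with time less than $\tau$ in the order in which they are first tested. Each newly tested node is hidden with conditional probability $p$. So the probability that the list begins with $n^3$ hidden nodes is at most $p^{n^3}$.

Suppose that $t_{u_i}=\tau$, that $\ell_i>n$, and that $W_n(u_i)$ contains $n^3$ nodes earlier than $u_i$. All of these are tested before $u_{i+1}$ is found. No visible node with time less than $\tau$ is tested before then, because it would have been accepted at once. So the list begins with $n^3$ hidden nodes. Each $\tau$ is the time of at most one candidate. Hence this outcome contributes at most $p^{n^3}\mathbb Et_h$ to $\mathbb EY_n$.

*A slow pattern.* Fix a node $u$ and an $n$-pattern at $u$, with edge set $S$. Let $w^S$ be obtained from $w$ by setting the delays on $S$ to $1$. Keep the marks unchanged. Denote the times, the candidates and the set $\Gamma$ under $w^S$ by $t'$, $u'_i$ and $\Gamma'$. Note that $t'\le t$. We claim that

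$$u\text{ is a candidate under }w\quad\Longrightarrow\quad\Gamma'\cap W_n(u)\ne\emptyset.\tag{5}$$

The conclusion is immediate if, under $w^S$, the transmission path to some $u'_i$ uses an edge of $S$. Otherwise all these paths have the same delay under $w$, so $t_{u'_i}=t'_{u'_i}$ for every $i$. We show by induction that the two runs then have the same candidates.

Assume $u_i=u'_i$, and let $\tau$ be the time of this node, which is the same in both runs. From here the two runs test nodes in the same order. A node rejected under $w^S$ is hidden or has $t\ge t'\ge\tau$, so it is also rejected under $w$. The node $u'_{i+1}$, if it exists, has the same time in both runs, so it is also accepted under $w$. This completes the induction. Hence $u$ is a candidate under $w^S$, so $u\in\Gamma'$, and (5) holds.

Let $\rho=1/(1-\pi/2)$. Comparison with a geometric variable gives $\mathbb E\rho^{w_e}\le2$. A slow pattern has at most $n^2$ edges and total delay at least $n^3$. By Markov's inequality, our pattern is slow with probability at most $2^{n^2}\rho^{-n^3}$.

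This event depends only on the delays on $S$, so it is independent of $\Gamma'$. Furthermore, $\Gamma'$ has the law of $\Gamma$ conditioned on all delays on $S$ being $1$, an event of probability at least $\pi^{n^2}$. By (5),

$$P(u\text{ is a candidate and the pattern is slow})\le(2/\pi)^{n^2}\rho^{-n^3}\sum_{x\in W_n(u)}P(x\in\Gamma).$$

Sum over the patterns at $u$ using (3), and then over $u$. Since $x\in W_n(u)$ if and only if $u\in W_n(x)$, each $x$ occurs for at most $N_n$ nodes $u$. Adding the two outcomes gives

$$\mathbb EY_n\le p^{n^3}\,\mathbb Et_h+N_n^2(2/\pi)^{n^2}\rho^{-n^3}\,\mathbb E|\Gamma|.$$

The lemma follows from (4) and $\ln N_n=O(n^2\ln(2n))$. ∎

*Proof of Theorem 3.* By Lemma 2 and (4), there is $C_2=C_2(d,p,\pi)$ with

$$\mathbb EY_n\le C_2\,l^2e^{-c_1n^3}\qquad(n\ge1).\tag{6}$$

(a) Since $n^*\ge\nu$, the algorithm returns $u_J$ whenever $Y_\nu=0$. As $l^2\le\exp(2\nu^{5/2})$, inequality (6) gives $P(Y_\nu\ge1)\le Ce^{-c_1\nu^3/2}$.

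Given the delays, order all nodes by time, breaking ties by a fixed rule. If $\mathrm{dist}(u_J,s)\ge r$, then at least $r$ nodes are earlier than $u_J$, so the first $r$ nodes in this order are hidden. This has probability at most $p^r$. The case $r=1$ gives the bound on $p_l$.

(b) By (2),

$$n_{test}+n_{cont}\le\sum_{n\ge0}K_{n+1}Y_n+n^*K_{n^*},\tag{7}$$

where the last term pays for the search from $u_J$. For $n=\lceil(\ln t_h)^{2/5}\rceil$ we have $n^2\ln(2n)=o(\ln t_h)$ as $t_h\to\infty$. So the last term is at most $n_0K_{n_0}+O(t_h)$, and its mean is $O(l)$.

Put $m=1+\lfloor(2\ln l/c_1)^{1/3}\rfloor$, so that $le^{-c_1n^3/2}\le1$ for $n\ge m$. Using (4) for $n<m$ and (6) for $n\ge m$,

$$\sum_{n\ge0}K_{n+1}\mathbb EY_n\le\frac{mK_m}\pi\,l+C_2\,l\sum_{n\ge1}K_{n+1}e^{-c_1n^3/2}.$$

The series converges by (2). Also $\ln(mK_m)=O\big(1+(\ln l)^{2/3}\ln\ln(3l)\big)$, which proves (b).

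(c) Let $Q$ be a walk in $G$ that joins $s,u_0,\dots,u_J$ in this order by paths with the fewest edges. Since $\mathrm{dist}(u_i,u_{i+1})\le30\ell_i^3$, its length is at most $l+30\sum_{n\ge0}(n+1)^3Y_n$.

Let $P_i$ be the transmission path to $u_i$, and let $Q_i$ be a simple path from $s$ to $u_i$ inside $Q$. An edge of $P_i$ that is not in $Q_i$ lies on a cycle in their symmetric difference. This cycle contains an edge of $Q_i$ and lies in one block. Thus $\Gamma$ is covered by the blocks that contain an edge of $Q$, and

$$|\Gamma|\le\beta l+30\beta\sum_{n\ge0}(n+1)^3Y_n.$$

Choose a constant $m'\ge1$ with $30\beta C_1\sum_{n\ge m'}(n+1)^3e^{-c_1n^3}\le\frac12$. Using (4) for $n<m'$ and Lemma 2 for $n\ge m'$,

$$\mathbb E|\Gamma|\le\beta l+\frac{30\beta(m')^4}\pi\,l+\frac12\mathbb E|\Gamma|.$$

Since $\mathbb E|\Gamma|$ is finite, it is $O(l)$. Lemma 2 now gives $\mathbb EY_n=O(le^{-c_1n^3})$, and (7) has mean $O(l)$. ∎

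The error term in (a) tends to zero faster than any power of $1/l$. Taking $n_0$ large makes it smaller than any given $\delta>0$ for all $l$ at once. So if the starting node is drawn independently of the delays and marks, then

$$P(Success)\ge1-p-\delta,$$

whatever the law of its distance to $s$. The corresponding bounds for RWS and LS are averages of terms that decay exponentially in that distance.

On trees, (c) also gives $O(l)$ expected contact queries, compared with $(d+1)l\,t_h\ge(d+1)l^2$ in [1, Theorem 4]. It applies as well to the trees of cliques that approximate household networks in [2].

On a known path with no hidden nodes, far fewer tests can suffice, as Lecomte, Ódor and Thiran [7] show for Gaussian delays. On a $d$-ary tree, however, the linear order cannot be improved.

**Theorem 4.** Let $G$ be the complete $d$-ary tree of height $l$ with root $h$, and let $s$ be a uniformly random leaf. Let the delays be geometric with parameter $\pi\in(0,1]$. Every algorithm satisfies

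$$\mathbb E\,n_{test}\ge\frac{dl}{8(1-p)}\big(p_l-0.95^l\big).$$

*Proof.* Take geometric variables $\theta_1,\dots,\theta_l$ and $(w'_e)_{e\in E}$, independent of one another and of $s$. Give the $i$-th path edge from the root the delay $\theta_i$, and every other edge $e$ the delay $w'_e$. This produces the required law. Fix these variables, the marks and the coins. Then $t_h$ is fixed, and $t_x$ depends only on $x$ and the depth $\lambda(x)$ of its branch point.

Call a test *informative* if it is the first test of a visible node other than $h$. Let $x_1,x_2,\dots$ be the nodes of the informative tests. Put $H_0=0$ and $H_j=\max_{i\le j}\lambda(x_i)$.

By induction, $H_1,\dots,H_j$ determine the first $j$ informative answers and the first $H_j$ path edges. Indeed, if $H_j>H_{j-1}$, then $\lambda(x_j)=H_j$ and those edges lead towards $x_j$. Otherwise $\lambda(x_j)\le H_{j-1}$, and its value can be read from the edges already known.

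Let $q=\lfloor dl/8\rfloor$. A run with at most $q$ informative tests is thus determined by a nondecreasing sequence of length $q$ in $\{0,\dots,l\}$, padded by repeating its last value. Such runs succeed on at most $\binom{q+l}l$ leaves.

Let $\alpha=3/(2d)\le3/4$. We have $\binom{q+l}l\alpha^l(1-\alpha)^q\le1$. Concavity of $\ln(1-x)$ on $[0,3/4]$ gives $1-\alpha\ge16^{-1/d}$. Therefore

$$d^{-l}\binom{q+l}l\le(2/3)^l\,16^{l/8}\le0.95^l.$$

So with probability at least $p_l-0.95^l$, there are more than $dl/8$ informative tests. Each newly tested node is visible with conditional probability $1-p$. Hence the expected number of informative tests is at most $(1-p)\,\mathbb En_{test}$, and the theorem follows. ∎

Taking $\pi=1$ makes the times deterministic. This shows that the order of the budget in Theorem 1 is also optimal when $dp^2<1$.

### 1.4 Limitations

We report no experiments. The constants in Theorem 3 are very large, and we do not claim that SCS is practical as written. That theorem also needs a starting node that does not depend on the delays, so it does not directly cover a search from the first hospitalized patient as in [2].

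Under random spreading, a hidden source can sometimes be guessed correctly, so we do not claim that $1-p$ is the best possible success probability there. We leave open whether the factor $l^{o(1)}$ in Theorem 3(b) can be removed on all bounded-degree graphs.
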